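# Inferring the Decay Rate of a Discrete Hawkes Process with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Hawkes models describe how a binary event, such as an abnormal laboratory result, raises the risk of later events. The effect decays exponentially at a rate $R$ and passes through a monotone link function, which is rarely known. We ask how accurately $R$ can be learned from $T$ observations without knowing the link. For a node with one parent, there are two phase transitions: at the parent's entropy rate $h$, and at $\log 2$. For almost every $R\le h$, the shortest honest confidence interval has length $T^{-1/2+o(1)}$. For $R>\log 2$, its length is of order $1/\log T$. For almost every $R$ in between, we attain $T^{-R/(2R+E(R))+o(1)}$, where $E$ is a source-coding error exponent of Gallager's type. We prove that this exponent is optimal under an explicit condition, which holds for all independent Bernoulli($q$) parents with $q(1-q)\ge10^{-8}$. The interval attaining the polynomial rates requires no knowledge of the link or of the parent's law, and has non-asymptotic coverage.

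## 1 Introduction

A Granger causal graph tells a clinician which derangements promote which others. It is also useful to know how long each effect lasts. In the discrete Hawkes network of Wei et al. [2021], an event $\tau$ steps in the past contributes $\alpha e^{-R\tau}$ to a linear predictor, and a monotone link turns that predictor into a probability.

Their theory allows a general monotone link but takes it as given. It also replaces the exponential kernel by finitely many free coefficients, so that $R$ drops out. This leaves a natural question: *if the link is unknown, how well do the data determine the decay rate?*

One might expect the usual $T^{-1/2}$ rate of single-index models. However, an exponentially weighted sum of binary variables is an unusual index. It acts as a code for the parent's history. Read to precision $e^{-nR}$, it has room for about $nR$ nats, while the last $n$ events carry about $nh$ nats. If $R>h$, the index typically reveals the history, and a small change in $R$ can be imitated by a change in the link. What remains informative is the rare occurrence of different histories with almost the same index. These are the decoding errors of the code.

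In this work, we turn that observation into the following rates for the shortest honest confidence interval.

| Decay rate | Length of the interval |
|---|---|
| almost every $R\le h$ | $T^{-1/2+o(1)}$ |
| almost every $R\in(h,\log2)$ | $T^{-R/(2R+E(R))+o(1)}$, with $E(R)>0$ |
| every $R>\log 2$ | $\Theta(1/\log T)$ |

The upper bounds and both thresholds hold for every parent satisfying Assumption 2 below. Optimality of the exponent in the middle row requires a further condition (Corollary 1). Forward filling of irregularly sampled series produces parents with low entropy, so the middle row can cover a wide range of half-lives.

**Related work.** With a specified link, parametric rates are available for discrete Hawkes models [Juditsky et al., 2020, Wei et al., 2021] and for continuous-time models [Davis and Kresin, 2026]. Wang et al. [2016] learn a monotone link together with the linear weights of a Hawkes process.

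The closest statistical results are the root-$T$ theorems for single-index models [Ichimura, 1993, Klein and Spady, 1993, Balabdaoui et al., 2019]. They require an index with a density, whereas ours is singular when $R>h$. With finitely supported regressors, the coefficients are in general only set-identified [Komarova, 2013]. Our problem lies between these settings, and we know of no earlier rates for it. Comparing pairs of observations to eliminate a monotone link goes back to Han [1987].

For an independent parent, the index is a biased Bernoulli convolution. Building on a line of work that includes Solomyak [1995], Hochman [2014] and Shmerkin and Solomyak [2016] established the typical dimension and absolute continuity of such measures. We use both theorems. Mihailescu and Urbański [2016] study the growth of the number of overlaps at typical points, while we need the probability of rare overlaps. Our bounds on that probability adapt the random-coding and expurgation arguments of Gallager [1965, 1976]; see also Csiszár [1982]. Passing from typical points to typical parameters is an idea from one-dimensional dynamics [Benedicks and Carleson, 1985, Schmeling, 1997].

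## 2 Problem set-up and model

### 2.1 Binary histories

We observe a binary parent series $x_t$ and a binary response $y_t$ for $t=1,\dots,T$. Let $\mathcal H_t$ denote the observations up to time $t$, and set $x_t=0$ for $t\le0$. The history at time $t$ is $X_t=(x_{t-1},x_{t-2},\dots)$.

We identify a finite word or infinite sequence $w=(w_0,w_1,\dots)$ with the power series $w(z)=\sum_kw_kz^k$. All logarithms are natural.

### 2.2 Discrete Hawkes node with unknown link

**Model formulation.** Consider model (1) of Wei et al. [2021] for a node with one excitatory parent. After absorbing the baseline and edge weight into the link, it reads

$$
\mathbb P(y_t=1\mid\mathcal H_{t-1})=g\big(X_t(\lambda)\big),\qquad \lambda=e^{-R}. \tag{1}
$$

We assume $0<\lambda<\bar\lambda$ for a known $\bar\lambda\in(1/2,1)$, and put $D=1/(1-\bar\lambda)$. Rates for $\lambda$ and for $R$ are equivalent.

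**Parent mechanism.** The conditional law of $x_t$ given $\mathcal H_{t-1}$ and $y_t$ is arbitrary, and is held fixed when $(\lambda,g)$ varies. This includes exogenous parents and self-excitation, $x_t=y_t$.

## 3 Parameter estimation with matched histories

In this section, we construct a confidence interval by comparing histories whose order reverses near a candidate value of $\lambda$.

**Preliminaries.** Fix $m_0\ge2$ with $\sum_{k\ge m_0}k\bar\lambda^{k-1}\le1/2$. Call two words $(u,u')$ of a common length $m\ge m_0$ *admissible* if $u=10\cdots0$ and $u'$ begins with $01$. If two histories begin with $u$ and $u'$ respectively, their difference $f$ satisfies

$$
-D^2\le f'(z)\le-1/2,\qquad 0\le z\le\bar\lambda. \tag{2}
$$

Let $N=\lceil\log^2T\rceil$. We use the times $N+1,2N+1,\dots$, divided into an earlier and a later half of $T'=\lfloor(T-1)/(2N)\rfloor$ times each. The *window* at time $t$ is the word formed by the first $N$ letters of $X_t$.

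**Estimation method.** A test is specified by an admissible pair of length at most $\log T$, a point $a\in T^{-1}\mathbb Z\cap[0,\bar\lambda]$, a power of two $\delta\in[1/T,1]$, and an integer $s$ with $|s|\le\log T$. It proceeds as follows.

1. Let $\mathcal C(u,i)$ be the cell of words $w\in\{0,1\}^N$ that begin with $u$ and have $w(a)\in[i\delta,(i+1)\delta)$. Define $\mathcal C(u',i)$ likewise. The quota of a cell is the number of earlier-half windows in it, divided by $\log^3T$ and rounded down.
2. Let $J_i$ be the smaller of the quotas of $\mathcal C(u,i+s)$ and $\mathcal C(u',i)$, and let $J=\sum_iJ_i$. In the later half, select the first $J_i$ visits to each of these two cells. The test is void if $J=0$ or if there are too few visits.
3. Let $S$ be the sum of the selected responses with prefix $u$, minus the sum of those with prefix $u'$. If $S>2\sqrt{J\log T}$, impose $\lambda\le a+2(|s|+2)\delta$. If $S<-2\sqrt{J\log T}$, impose $\lambda\ge a-2(|s|+2)\delta$.

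The interval $\widehat I_T$ consists of the points of $[0,\bar\lambda]$ that satisfy the constraints from all tests.

**Remarks.** (i) The link is never estimated. (ii) Whether time $t$ is selected is decided before $y_t$ is seen, so martingale bounds apply even under self-excitation.

## 4 Error bounds and confidence interval

We first state coverage, and then determine the attainable length. All proofs are deferred to Appendix A.

**Proposition 1 (Non-asymptotic coverage).** *There is $T_0=T_0(\bar\lambda)$ such that, for $T\ge T_0$, every nondecreasing link and every parent mechanism,*

$$\mathbb P(\lambda\in\widehat I_T)\ge1-2T^{-2}.$$

The bounds on length use two assumptions.

**Assumption 1.** The link $g:[0,D]\to(0,1)$ has all its difference quotients in $[m_g,M_g]$, where $0<m_g<M_g$.

**Assumption 2.** There are a positive function $P$ on words and a constant $K$ such that, for all $t\ge0$, $n\ge1$ and $w\in\{0,1\}^n$,

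$$K^{-1}P(w)\le\mathbb P\big((x_{t+n},\dots,x_{t+1})=w\mid\mathcal H_t\big)\le KP(w).$$

Exogenous Markov chains with positive transition probabilities satisfy Assumption 2. So does a self-exciting node under Assumption 1: events more than $k$ steps back change each conditional probability by a factor $1+O(\lambda^k)$, and these errors are summable.

**The error exponent.** For $f\in\{-1,0,1\}^n$, let $B(f)=\sum_{w-w'=f}\sqrt{P(w)P(w')}$. Define

$$
\Lambda_n(\rho)=
\begin{cases}
(1+\rho)\log\sum_{w\in\{0,1\}^n}P(w)^{1/(1+\rho)},&0\le\rho\le1,\\[3pt]
\rho\log\sum_{f\in\{-1,0,1\}^n}B(f)^{1/\rho},&\rho\ge1.
\end{cases}
$$

The limit $\Lambda=\lim_n\Lambda_n/n$ exists, is convex, and vanishes at zero (Appendix A.1). Set

$$
E(R)=\sup_{\rho\ge0}\{\rho R-\Lambda(\rho)\},\qquad
E_-(R)=\sup_{\rho\ge0:\ \Lambda(\rho)<2R}\{\rho R-\Lambda(\rho)\}.
$$

Both exponents vanish exactly when $R\le h:=\Lambda'(0+)$. For independent and Markov parents, $h$ is the Shannon entropy rate, and we use that name in general.

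**Bounds on the length.** Call a confidence interval *honest* if, for all large $T$, its coverage is at least $0.95$ under every $(\lambda,g)$ allowed by Assumption 1. Call $g$ *interior* if its difference quotients lie in a compact subset of $(m_g,M_g)$.

In the next two theorems, $Z$ is a set of Lebesgue measure zero that depends on neither the link nor the parent.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for $\lambda\in(1/2,\bar\lambda)\setminus Z$ and every $\varepsilon>0$, with probability tending to one,*

$$|\widehat I_T|\le T^{-\frac{R}{2R+E(R)}+\varepsilon}.$$

**Theorem 2 (Lower bound).** *Under Assumptions 1 and 2, let $g$ be interior and $\lambda\in(1/2,\bar\lambda)\setminus Z$. For every $\varepsilon>0$, there are $(\lambda_T,g_T)\to(\lambda,g)$, satisfying Assumption 1, such that*

$$|\lambda_T-\lambda|\ge T^{-\frac{R}{2R+E_-(R)}-\varepsilon}$$

*and the Kullback–Leibler divergence between the two laws of the data tends to zero. Hence every honest interval is at least this long with probability at least $0.9-o(1)$.*

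**Corollary 1 (Exact exponent).** *The two exponents agree whenever the supremum defining $E(R)$ is attained at a point with $\Lambda(\rho)<2R$. This holds if $R\le\Lambda(2)-\Lambda(1)$. It also holds for all $R<\log2$ if the parent is independent Bernoulli($q$) with $q(1-q)\ge10^{-8}$.*

**Theorem 3 (Fast decay and exceptional parameters).** *Let Assumptions 1 and 2 hold.*

*(a) If $\lambda<1/2$, an honest interval using $m_g,M_g$ has length $O(1/\log T)$ with probability tending to one. If $g$ is interior, every honest interval has length at least $c/\log T$ with probability at least $0.9-o(1)$, for some $c>0$.*

*(b) For every $\lambda\in(1/2,\bar\lambda)$, there is $c>0$ such that $|\widehat I_T|\le T^{-c}$ with probability tending to one.*

*(c) For a dense set of algebraic $\lambda\in(1/2,\bar\lambda)$ and every $\varepsilon>0$, we have $|\widehat I_T|\le T^{-1/2+\varepsilon}$ with probability tending to one.*

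**Remarks.** (i) Part (c) shows that the exceptional set cannot be removed from Theorem 2. For example, if $\lambda+\lambda^2=1$, the recent patterns $100$ and $011$ contribute exactly the same amount, and ties are common however low the entropy is. (ii) The slow rates are caused by the unknown link. If $g$ in (1) is known, the monotone equation $\sum_t\{y_t-g(X_t(\lambda))\}=0$ gives a root-$T$ estimator for every $\lambda$.

## 5 Examples

### 5.1 Independent parent

For a Bernoulli($q$) parent,

$$
\Lambda(\rho)=
\begin{cases}
(1+\rho)\log\big(q^{1/(1+\rho)}+(1-q)^{1/(1+\rho)}\big),&\rho\le1,\\
\rho\log\big(1+2\{q(1-q)\}^{1/(2\rho)}\big),&\rho\ge1.
\end{cases}\tag{3}
$$

The middle regime is present whenever $q\ne1/2$. For a fair coin, $h=\log2$, and the rate passes directly from nearly parametric to logarithmic.

### 5.2 Forward-filled parent

Suppose a test is ordered independently each hour with probability $2q$, its result is a fair coin, and the result is carried forward. Take this filled series as the parent in (1). It is a symmetric Markov chain with flip probability $q$.

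For $\rho\le1$, $\Lambda$ is given by (3). For $\rho\ge1$, put $\sigma=\sqrt{q(1-q)}$. Grouping the letters of $f$ into zero and nonzero shows that $\Lambda(\rho)/\rho$ is the logarithm of the spectral radius of

$$
\begin{pmatrix}
1&2\sigma^{1/\rho}\\
(2\sigma)^{1/\rho}&q^{1/\rho}+(1-q)^{1/\rho}
\end{pmatrix}.
$$

**Results and interpretation.** One test per day on average gives $q=1/48$. Then $h\approx0.101$, $\Lambda(1)\approx0.251$ and $\Lambda(2)\approx1.068$. Since $\Lambda(2)-\Lambda(1)>\log2$, Corollary 1 applies throughout.

For almost every half-life above about 6.8 hours, the rate exponent is $1/2$. It falls to approximately $0.47$, $0.44$ and $0.41$ for typical half-lives near 3, 2 and 1.5 hours. Below one hour, the rate is logarithmic.

## 6 Discussion

With an unknown link, the precision of a decay estimate is governed by how well the linear predictor encodes the parent's history. This gives a threshold at the entropy rate and a continuum of slower polynomial rates above it.

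Our results concern one parent and determine the polynomial rates up to a factor $T^{o(1)}$. They do not cover the boundary $R=\log2$. When the condition of Corollary 1 fails, the exponent lies between the two bounds above, and we have not determined it. Several parents would create further near-ties between histories, and the corresponding thresholds remain open.

## A Technical details

### A.1 Preliminaries

Constants $c,C$ may depend on fixed quantities, but not on $T$ or on scales tending to a limit. Shannon entropy is denoted by $H$. If $f$ has coefficients in $\{-1,0,1\}$ and $0\le z\le\bar\lambda$, then $|f'(z)|\le D^2$, and the terms of degree at least $n$ contribute at most $Dz^n$ to $|f(z)|$.

**Weights.** A *weight* is a positive function $P$ on words for which the ratios $P(vw)/(P(v)P(w))$ and the sums $\sum_{|w|=n}P(w)$ all lie in $[C_P^{-1},C_P]$, for some $C_P$. Assumption 2 gives a weight with $C_P=K^3$. We extend $P$ additively to sets of words of equal length. Every weight satisfies $P(w)\ge e^{-C_1|w|}$ for some $C_1$.

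The function $B$ inherits the bound on ratios. Thus $|\Lambda_{n+n'}-\Lambda_n-\Lambda_{n'}|\le\log C_P$, so $\Lambda$ exists and

$$|\Lambda_n(\rho)-n\Lambda(\rho)|\le\log C_P\quad\text{for all }n,\rho. \tag{4}$$

On words of length $\ell$, define probability laws $Q_\rho\propto P^{1/(1+\rho)}$ for $\rho\le1$ and $V_\rho\propto B^{1/\rho}$ for $\rho\ge1$. Taking logarithms gives

$$
-\mathbb E_{Q_\rho}\log P=(1+\rho)H(Q_\rho)-\Lambda_\ell(\rho),\qquad
-\mathbb E_{V_\rho}\log B=\rho H(V_\rho)-\Lambda_\ell(\rho). \tag{5}
$$

The derivative of $\Lambda_\ell$ is $H(Q_\rho)$ or $H(V_\rho)$, and each is nondecreasing in $\rho$. Also, $V_1$ is the law of the difference of two independent $Q_1$-words, so $H(V_1)\ge H(Q_1)$. Hence $\Lambda$ is convex, and by (4) it is continuous with $\Lambda(0)=0$. Since $\Lambda(\rho)\ge\rho\log3-C$, the convex function $E$ is finite and continuous on $(0,\log3)$.

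**A common null set.** Lemmas 2 and 4 below are proved for a fixed weight and almost every $\lambda$. Their null sets can be made independent of the weight.

Indeed, suppose two weights with constant $C$ satisfy $|\log(P/\widetilde P)|\le1$ on words of length $\ell$. On words of length $n$, they then satisfy

$$|\log(P/\widetilde P)|\le(n/\ell)(1+2\log C)+O(1).$$

By separability of $\mathbb R^{2^\ell}$, one countable family of weights therefore approximates every weight within factors $e^{\varepsilon n+O(1)}$, for every $\varepsilon>0$. Such an approximation changes $\Lambda$ and $E$ by at most $\varepsilon$, which both lemmas allow. We take $Z$ to be the union of the null sets for this family.

**Greedy pairs.** For $\lambda\in(1/2,1)$, expand $1$ greedily in the powers $\lambda,\lambda^2,\dots$, with digits $a_k\in\{0,1\}$. Then $a_1=1$, and induction gives

$$0\le1-\sum_{k=1}^{m-1}a_k\lambda^k<\lambda^{m-1}. \tag{6}$$

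For $m\ge m_0$, the pair $u=10\cdots0$, $u'=0a_1\cdots a_{m-1}$ is admissible.

**Cited results.** There is a null set $Z_0$ with the following property. Let $\lambda=e^{-R}\in(1/2,1)\setminus Z_0$. Let $V$ be any fully supported law on $\{0,1\}^\ell$ or $\{-1,0,1\}^\ell$, for any $\ell$. Concatenate independent $V$-blocks into a sequence $\xi$, and let $\mu$ be the law of $\xi(\lambda)$. Then:

- **(F1)** At $\mu$-almost every point, the lower local dimension of $\mu$ is at least $\min\{1,H(V)/(\ell R)\}$ [Hochman, 2014, Theorems 1.7 and 1.8].
- **(F2)** If $H(V)>\ell R$, then $\mu$ is absolutely continuous [Shmerkin and Solomyak, 2016, Theorem A].

These theorems apply to the analytic families $\tau\mapsto\lambda^\ell\tau+w(\lambda)$. Their non-degeneracy condition holds because distinct sequences define distinct power series.

### A.2 Proof of Proposition 1

Take $T$ large enough that there are at most $T^2$ tests and $D\bar\lambda^N\le1/T$. Fix a test and condition on the earlier half. Give each later time the sign $\sigma_t\in\{-1,0,1\}$ with which it enters $S$. These signs are predictable, and $\sum_t\sigma_t^2\le2J$. For $J\ge1$, the Azuma–Hoeffding inequality gives

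$$
\Big|\sum_t\sigma_t\{y_t-g(X_t(\lambda))\}\Big|\le2\sqrt{J\log T} \tag{7}
$$

except with probability $2T^{-4}$. Thus (7) holds for all tests with probability at least $1-2T^{-2}$.

In a nonvoid test, pair the selected visits to $\mathcal C(u,i+s)$ with those to $\mathcal C(u',i)$. For each pair of times, $f=X_t-X_{t'}$ satisfies

$$|f(a)-s\delta|\le2\delta. \tag{8}$$

If $\lambda>a+2(|s|+2)\delta$, then (2) gives $f(\lambda)<0$ for every pair. Monotonicity and (7) imply $S\le2\sqrt{J\log T}$, so no false upper constraint is imposed. Lower constraints are symmetric. ∎

### A.3 Proof of Theorem 1

Say that $\lambda\in(1/2,\bar\lambda)$ has *overlap cost at most $E_*\ge0$* if the following holds for every $\varepsilon>0$. There are an admissible pair $(u,u')$ and an infinite arithmetic progression such that, for every large $n$ in it, some measure $\pi$ on pairs $(w,w')$ of length $n$ satisfies:

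- its total mass is at least $1/2$;
- its pairs begin with $(u,u')$ and have $|w(\lambda)-w'(\lambda)|\le2\lambda^n$;
- both marginals are at most $e^{n(E_*+\varepsilon)}P$.

Theorem 1 follows from the next two lemmas.

**Lemma 1.** *Under Assumptions 1 and 2, overlap cost at most $E_*$ implies that, for every $\varepsilon>0$, $|\widehat I_T|\le T^{-R/(2R+E_*)+\varepsilon}$ with probability tending to one.*

*Proof.* The windows are disjoint, and there are polynomially many cells. By Assumption 2 and Chernoff's bound for adapted indicators, with probability tending to one, the count of every cell $\mathcal C$ in either half lies between

$$T'P(\mathcal C)/(2K)-\log^2T\quad\text{and}\quad2KT'P(\mathcal C)+\log^2T.$$

Work on this event and on (7), with $T$ large. Every quota is at least $TP(\mathcal C)/\log^6T-2$. If a quota is positive, the earlier count $n_1$ is at least $\log^3T$. The later count is then at least $n_1/(8K^2)-\log^2T$, which exceeds the quota. So no test runs out of visits.

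Choose the largest $n$ in the progression with $e^{n(2R+E_*+2\varepsilon)}\le T$. Fix $k$ with $1+\lambda+\dots+\lambda^{k-1}>2$. To each pair from $\pi$, append $k$ ones to $w$ and $k$ zeros to $w'$. Extend both to length $N$ with a common suffix drawn proportionally to $P$. The new marginals are at most $Ce^{n(E_*+\varepsilon)}P$, and the differences at $\lambda$ lie in $[c\lambda^n,C\lambda^n]$.

Take a power of two $\delta\in(c\lambda^n/16,c\lambda^n/8]$ and $a=\lfloor T\lambda\rfloor/T$. Since $\lambda^n\ge T^{-1/2}$, the bin indices of each pair differ by an integer between $6$ and a constant. Some value $s$ therefore carries mass bounded away from zero. The marginal bounds give

$$\sum_i\min\{P(\mathcal C(u,i+s)),P(\mathcal C(u',i))\}\ge ce^{-n(E_*+\varepsilon)}.$$

There are $O(1/\delta)$ bins, so this test has

$$J\ge c\delta^{-2}e^{n\varepsilon}/\log^6T-C/\delta,$$

and $J\delta^2/\log T\to\infty$. By (8), each matched pair has $f(\lambda)\ge4\delta-D^2/T\ge\delta$. Hence

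$$S\ge m_g\delta J-2\sqrt{J\log T}>2\sqrt{J\log T}.$$

The upper endpoint of $\widehat I_T$ is thus at most $\lambda+C\lambda^n$. Exchanging the appended ones and zeros bounds the lower endpoint. Finally, $\lambda^n\le CT^{-R/(2R+E_*+2\varepsilon)}$, and $\varepsilon$ was arbitrary. ∎

**Lemma 2.** *For a fixed weight, almost every $\lambda\in(1/2,\bar\lambda)$ has overlap cost at most $E(-\log\lambda)$.*

*Proof.* Fix $\varepsilon>0$ and $\lambda_0=e^{-R}\in(1/2,\bar\lambda)\setminus Z_0$, and write $E=E(R)$. We construct the required measures for almost every parameter in a dyadic interval containing $\lambda_0$.

**Step 1: a law on pairs of blocks.** Choose $\ell\ge3$ such that

$$\ell E(R+1/\ell)+2\log C_P\le\ell(E+\varepsilon).$$

We find a symmetric, fully supported law $Q$ of pairs $(w,w')$ of length $\ell$, and a number $\kappa\ge0$, such that $H(w-w')>\ell R$ and

$$
\Theta:=-\mathbb E_Q\log P(w)-H(Q)+\ell R+\kappa\le\ell(E+\varepsilon)-\log C_P. \tag{9}
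$$

*Case I: $\ell R<H(V_1)$.* Take $\rho=0$ if $\ell R\le H(Q_0)$, and $\rho=1$ if $\ell R>H(Q_1)$. Otherwise choose $\rho$ with $H(Q_\rho)=\ell R$. Set

$$Q=Q_\rho\otimes Q_\rho,\qquad\kappa=(H(Q_\rho)-\ell R)_+.$$

Subtracting an independent nonconstant integer vector strictly increases finite entropy. Thus $H(w-w')>\ell R$ when $H(Q_\rho)\ge\ell R$. In the remaining situation, $H(w-w')=H(V_1)>\ell R$. In each situation, (5) gives $\Theta=\rho\ell R-\Lambda_\ell(\rho)$.

*Case II: $\ell R\ge H(V_1)$.* Since $H(V_\rho)\to\ell\log3$, choose $\rho>1$ with $H(V_\rho)=\ell R+1$. Set $\kappa=1$ and

$$Q(w,w')=V_\rho(w-w')\frac{\sqrt{P(w)P(w')}}{B(w-w')}.$$

The difference has law $V_\rho$, and $H(Q)=H(V_\rho)-\mathbb E\log P(w)+\mathbb E\log B$. By (5), $\Theta=\rho(\ell R+1)-\Lambda_\ell(\rho)$.

In both cases, (4) yields (9).

**Step 2: cancelling a typical discrepancy.** Concatenate independent $Q$-blocks to form $(\xi,\xi')$, and let $r=\xi'(\lambda_0)-\xi(\lambda_0)$. By (F2), $r$ has a density $p$.

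This density is positive almost everywhere on $[-D_0,D_0]$, where $D_0=1/(1-\lambda_0)>2$. Indeed, the self-similar copies of this interval cover it at every level. In each copy, $\{p>0\}$ occupies at least a fixed positive proportion. So $\{p=0\}$ has no Lebesgue density point in the interval.

Let $n\to\infty$ through multiples of $\ell$, let $(w,w')$ now be the first $n$ letters, and put $f=w-w'$. The *residual*

$$\widetilde r=(r+f(\lambda_0))/\lambda_0^n$$

has density $p$ and is independent of $(w,w')$. Bayes' formula gives

$$\mathbb P(w,w'\mid r)=\mathbb P(w,w')\,\lambda_0^{-n}\,p(\widetilde r)/p(r).$$

The laws of $p(r)$ and $p(\widetilde r)$ do not depend on $n$. Hence, in probability,

$$n^{-1}\log\mathbb P(w,w'\mid r)\to R-H(Q)/\ell. \tag{10}$$

We claim that, with probability tending to one,

$$\mathbb P(w'\mid w,r)\ge e^{-n(\kappa/\ell+\varepsilon)}. \tag{11}$$

It suffices to give a list, determined by $(w,r)$, that has at most $e^{n(\kappa/\ell+\varepsilon/2)}$ members and contains $w'$ with probability tending to one. The members violating (11) then have total conditional probability at most $e^{-n\varepsilon/2}$.

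In Case II, the argument for (10) also gives $n^{-1}\log\mathbb P(f\mid r)\to-1/\ell$. List the words $w-f$ for which $\mathbb P(f\mid r)\ge e^{-n(1/\ell+\varepsilon/2)}$.

In Case I, put $b=H(Q_\rho)/\ell$. List the words $v$ whose unconditional probability is at least $e^{-n(b+\varepsilon/4)}$ and which satisfy

$$|v(\lambda_0)-w(\lambda_0)-r|\le D_0\lambda_0^n.$$

This list contains $w'$ with probability tending to one. All continuations of its members have values in the interval $G$ with centre $w(\lambda_0)+r$ and radius $2D_0\lambda_0^n$. This interval contains $\xi'(\lambda_0)$. By (F1), with probability tending to one, its mass under the law of $\xi'(\lambda_0)$ is at most $e^{-n(\min\{R,b\}-\varepsilon/4)}$. The size bound follows on that event. Off that event, use the empty list. This proves (11).

Combining (9)–(11) with the law of large numbers for the block weights, and then using symmetry, gives

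$$
\mathbb P(w\mid r)\le e^{n(E+3\varepsilon)}P(w),\qquad
\mathbb P(w'\mid r)\le e^{n(E+3\varepsilon)}P(w') \tag{12}
$$

with probability tending to one. Call a draw *good* if (12) holds and $|\widetilde r|\le D_0-1/n$. Let $\beta(r)$ be the conditional probability of a bad draw, with $\beta=1$ on the null set where the conditional law is undefined. Since $\int\beta p\to0$ and $p>0$ almost everywhere, we have $\int_{-2}^2\beta\to0$.

Define a *default step* as follows. Append $(0,1)$ if the current residual is nonnegative, and $(1,0)$ otherwise. This sends $[-2,2]$ into $[-1/\lambda_0,1/\lambda_0]$. For a residual of magnitude between $2$ and $D_0$, it multiplies the distance to the nearer endpoint $\pm D_0$ by $1/\lambda_0$.

Set $L=n+\lceil\sqrt n\rceil$. Given $r\in[-2,2]$, draw $(w,w')$ conditionally on $r$. Extend a good draw to length $L$ by default steps. Replace a bad draw by $L$ default steps starting from $r$. For large $n$, this *block rule* has three properties:

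1. Its output difference $F$ always satisfies $|r+F(\lambda_0)|\le\lambda_0^{L-1}$.
2. For either component and any word $v$, the probability of a good output with that component equal to $v$ is at most $e^{L(E+4\varepsilon)}P(v)$.
3. The integral $\int_{-2}^2\beta$ can be made arbitrarily small.

Fix $c_0>0$ with $2D^2c_0<2-1/\lambda_0$. Then fix $n$ so large that $(16/c_0)\int_{-2}^2\beta\le\varepsilon/2$ and $\log(2C_P)\le\varepsilon L$.

**Step 3: iteration at a typical parameter.** Let $m$ be large and $n_k=m+kL$. Let $I_k(\lambda)$ be the largest half-open dyadic interval $I\ni\lambda$ with $|I|\le c_0(\inf I)^{n_k}$. These intervals form nested partitions of $I_*=I_0(\lambda_0)$. For large $m$, we have $I_*\subset(1/2,\bar\lambda)$, and maximality gives

$$|I_k|\ge(c_0/4)(\sup I_k)^{n_k}. \tag{13}$$

For $\lambda\in I_*$, we construct pairs of length $n_k$ with differences $f_k$. We maintain the bound $|r_k|\le2$ on $I_k(\lambda)$, where $r_k(z)=f_k(z)/z^{n_k}$.

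Start with the greedy pair $(u,u')$ of length $m$ for $\lambda_0$. By (6), on $I_*$ we have $|r_0|\le(1+o(1))/\lambda_0+D^2c_0$ as $m\to\infty$, so the bound holds initially. Whenever it holds at stage $k$, (2) implies, for large $m$,

$$\tfrac14z^{-n_k}\le-r_k'(z)\le2D^2z^{-n_k}\quad\text{on }I_k(\lambda). \tag{14}$$

Draw $\zeta$ uniformly from $I_{k+1}(\lambda)$, and append the output of the block rule with input $r_k(\zeta)$. For $z\in I_{k+1}(\lambda)$, property 1 and (14) give

$$|r_k(z)+F(z)|\le2D^2c_0z^L+\lambda_0^{L-1}+D^2|I_*|\le2z^L,$$

again for large $m$. This is the bound at stage $k+1$.

Now let $\lambda$ be uniform on $I_*$. The first $k$ draws depend on $\lambda$ only through $I_k(\lambda)$. Conditionally on those draws and this interval, the next $\zeta$ is therefore uniform on $I_k(\lambda)$. By (13), (14) and a change of variables, the next block is bad with conditional probability at most

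$$(16/c_0)\int_{-2}^2\beta\le\varepsilon/2.$$

The martingale strong law and Fubini's theorem show that, for almost every fixed $\lambda\in I_*$, the probability of at most $\varepsilon k$ bad blocks among the first $k$ tends to one.

For such a $\lambda$, let $\pi$ be the law of the constructed pair restricted to that event. There are at most $2^k$ patterns of good and bad blocks. Use property 2 for each good block and $1\le e^{C_1L}P(v)$ for each bad one. For large $k$, the first marginal satisfies

$$
\pi_1(uv_1\cdots v_k)\le2^ke^{kL(E+4\varepsilon+C_1\varepsilon)}\prod_iP(v_i)
\le e^{n_k(E+(6+C_1)\varepsilon)}P(uv_1\cdots v_k).
$$

The second marginal is bounded in the same way.

For large $m$, also $E\le E(-\log\lambda)+\varepsilon$ on $I_*$. As $\lambda_0$ varies, the intervals $I_*$ cover $(1/2,\bar\lambda)\setminus Z_0$, and there are only countably many dyadic intervals. Letting $\varepsilon$ tend to zero along a sequence completes the proof. ∎

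### A.4 Proof of Theorem 2

Let $\mathcal F$ be the set of polynomials with coefficients in $\{-1,0,1\}$ and nonzero constant term.

**Lemma 3.** *(i) For $f\in\mathcal F$, the set of $\lambda\in(0,\bar\lambda)$ within $\delta$ of a complex zero of $f$ has measure at most $C\delta$.*

*(ii) For each $\eta\in(0,1)$, there is $A$ such that, for small $\delta$ and $[\lambda,\lambda+\delta]\subset[0,\bar\lambda]$, every $f\in\mathcal F$ with no zero within $A\delta$ of $\lambda$ satisfies*

$$|f(\lambda)-f(\lambda+\delta)|\le(\eta/2)|f(\lambda+\delta)|.$$

*The constants are uniform in $f$.*

*Proof.* Fix $r_1\in(\bar\lambda,1)$. Since $|f(0)|=1$ and $|f(z)|\le1/(1-|z|)$, Jensen's formula uniformly bounds the number of zeros $\zeta_i$ in $|z|\le r_1$. This gives (i).

On that disc, $G=f/\prod_i(z-\zeta_i)$ has no zeros and has $|G(0)|\ge1$. It is uniformly bounded by the maximum principle on $|z|=(1+r_1)/2$. The Borel–Carathéodory inequality then bounds $G'/G$ on $|z|\le\bar\lambda$. Under the hypothesis of (ii),

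$$|f'/f|\le C+\frac{C}{(A-1)\delta}\quad\text{on }[\lambda,\lambda+\delta].$$

Integrate and take $A$ large. ∎

**Lemma 4.** *Fix a weight. For almost every $\lambda\in(1/2,\bar\lambda)$, every rational $\rho\ge0$ and every $\varepsilon>0$, there are sets $\Gamma_{n,j}\subset\{0,1\}^n$ such that*

$$P(\Gamma_{n,j})\le C2^{-j\rho}e^{n\Lambda(\rho)+\varepsilon(n+j)}\qquad(n,j\ge1).$$

*Moreover, $\Gamma_{n,j}$ contains at least one member of each pair $w,w'$ whose difference belongs to $\mathcal F$ and has a zero within $2^{-j}$ of $\lambda$.*

*Proof.* Let $\chi(w-w')$ indicate the last condition. Put $w$ in $\Gamma_{n,j}$ if some $w'$ has $\chi(w-w')=1$ and $P(w')\ge P(w)$. The case $\rho=0$ is immediate. For $0<\rho\le1$,

$$
P(\Gamma_{n,j})\le\sum_wP(w)\Big[\sum_{w'}\chi(w-w')\Big(\frac{P(w')}{P(w)}\Big)^{1/(1+\rho)}\Big]^\rho.
$$

By concavity and Lemma 3(i), the integral over $\lambda$ is at most $C2^{-j\rho}e^{\Lambda_n(\rho)}$.

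For $\rho>1$, use $P(\Gamma_{n,j})\le\sum_f\chi(f)B(f)$ to obtain

$$\int P(\Gamma_{n,j})^{1/\rho}\,d\lambda\le C2^{-j}\sum_fB(f)^{1/\rho}=C2^{-j}e^{\Lambda_n(\rho)/\rho}.$$

In either case, apply (4), Markov's inequality and Borel–Cantelli over $(n,j)$, for rational $\rho$ and $\varepsilon$. ∎

*Proof of Theorem 2.* Choose $\eta$ so small that multiplying the slopes of $g$ by $1\pm\eta$ keeps them in $[m_g,M_g]$. Take $A$ from Lemma 3 and a rational $\rho$ with $\Lambda(\rho)<2R$. For large $j$, put

$$\delta=2^{-j}/A,\quad\lambda'=\lambda+\delta,\quad k_0=\lfloor\eta\lambda/(2\delta)\rfloor,\quad n_0=R^{-1}\log(1/\delta).$$

For a binary sequence $\xi$, define $\Delta(\xi)=\xi(\lambda)-\xi(\lambda')$ and

$$
d(\xi)=D(\lambda')^{k_0}+6D^2\sum_{k\ge0}\sum_{n\ge n_0}(\lambda')^{k+n}\,\mathbf 1\{\xi_k\cdots\xi_{k+n-1}\in\Gamma_{n,j}\}.
$$

**An approximate Lipschitz bound.** We claim that, for all $\xi,\xi'$,

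$$|\Delta(\xi)-\Delta(\xi')|\le\eta|\xi(\lambda')-\xi'(\lambda')|+d(\xi)+d(\xi'). \tag{15}$$

For distinct sequences, write $\xi-\xi'=z^kf$ with $f(0)=\pm1$. If $k>k_0$, the left side is at most $2D(\lambda')^{k_0}$, as required. Otherwise $(\lambda')^k-\lambda^k\le(\eta/2)(\lambda')^k$, and the left side is at most

$$\eta|\xi(\lambda')-\xi'(\lambda')|+(\lambda')^k\omega(f),\qquad\omega(f):=|f(\lambda)-f(\lambda')|-(\eta/2)|f(\lambda')|.$$

Only the case $\omega(f)>0$ remains. Let $n$ be least with $\omega(f)>3D^2(\lambda')^n$. Since $\omega(f)\le D^2\delta$, we have $n\ge n_0$. By minimality, $\omega(f)\le6D^2(\lambda')^n$.

Truncating $f$ to $n$ coefficients changes $\omega$ by at most $3D(\lambda')^n$, so $\omega$ stays positive. By Lemma 3(ii), the truncation has a zero within $2^{-j}$ of $\lambda$. One of the two corresponding subwords therefore lies in $\Gamma_{n,j}$. This proves (15).

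**The alternative link.** Following McShane [1934], define

$$\psi(\tau)=\inf_\xi\{\Delta(\xi)+d(\xi)+\eta|\tau-\xi(\lambda')|\}.$$

This function is $\eta$-Lipschitz, and (15) gives $|\psi(\xi(\lambda'))-\Delta(\xi)|\le d(\xi)$. Both properties survive clipping $\psi$ to $[-D^2\delta,0]$, which contains the range of $\Delta$.

Extend $g$ linearly slightly below zero, using one of its difference quotients as the slope, and set $g_\delta(\tau)=g(\tau+\psi(\tau))$. For small $\delta$, this link satisfies Assumption 1 and is uniformly bounded away from $0$ and $1$. It converges uniformly to $g$, and

$$|g_\delta(\xi(\lambda'))-g(\xi(\lambda))|\le M_gd(\xi).$$

**The divergence.** The parent mechanism is the same in both models. The chain rule therefore bounds their divergence by $C\sum_{t\le T}\mathbb E\,d(X_t)^2$, with expectation under $(\lambda,g)$.

Apply Minkowski's inequality to $d(X_t)$. When $k+n<t$, Assumption 2 bounds the probability of the corresponding indicator by $KP(\Gamma_{n,j})$. Because $\Lambda(\rho)<2R$, Lemma 4 makes the resulting series geometric for small $\varepsilon$ and $\delta$. Its square is at most

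$$C\delta^{2+\rho-\Lambda(\rho)/R-O(\varepsilon)}.$$

The terms with $k+n\ge t$ sum to at most $C(\lambda')^{(t+n_0)/2}$. The divergence is thus at most

$$CT\delta^{2+\rho-\Lambda(\rho)/R-O(\varepsilon)}+C(\lambda')^{n_0}+CT(\lambda')^{2k_0}.$$

For any $\varepsilon'>0$, choose $\varepsilon$ sufficiently small and

$$\delta\asymp T^{-R/(2R+\rho R-\Lambda(\rho))-\varepsilon'}.$$

All three terms tend to zero. Taking $\rho R-\Lambda(\rho)$ close to $E_-(R)$ gives the asserted separation. By Pinsker's inequality, an honest interval then contains both parameters with probability at least $0.9-o(1)$ under $(\lambda,g)$. ∎

### A.5 Proof of Corollary 1

The first assertion follows from the definitions. If $E(R)=0$, use $\rho=0$. If $E(R)>0$ is attained at $\rho\le2$, then $\Lambda(\rho)<\rho R\le2R$. By convexity, such a maximizer exists when $R\le\Lambda(2)-\Lambda(1)$.

For a Bernoulli parent, it remains to consider a maximizer $\rho>2$. Put $b=\{q(1-q)\}^{1/(2\rho)}$. By (3),

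$$R=\Lambda'(\rho)=\log(1+2b)+\frac{2b}{1+2b}\log\frac1b.$$

The right side increases on $(0,1)$ and exceeds $\log2$ at $b=0.15$. So $b<0.15$, and $2b\ge\log(1+2b)$ yields $R>2.45\log(1+2b)$. Also,

$$\rho\le\frac{\log10^8}{2\log(1/0.15)}<4.86.$$

Hence $\Lambda(\rho)=\rho\log(1+2b)<2R$. ∎

### A.6 Proof of Theorem 3

**(a), lower bound.** Let $\lambda'=\lambda+\delta<1/2$. Every difference series with $f(0)=\pm1$ has

$$|f(\lambda')|\ge\frac{1-2\lambda'}{1-\lambda'}.$$

For small $\delta$, therefore, $\omega(f)\le0$ for all such $f$. Inequality (15) holds with the constant function $d=D(\lambda')^{k_0}$. The construction in Appendix A.4 gives divergence at most $CT(\lambda')^{2k_0}$. This tends to zero for $\delta=c/\log T$ with $c$ small.

**(a), upper bound.** Fix $k$ with $D\bar\lambda^{k+1}\le1/2$. Histories beginning with $0^n10^k$ and $0^{n+k+1}$ have indices differing by an amount in $[\lambda^n/2,3\lambda^n/2]$.

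For each $n\le\log T$, select the first $J=\lceil\sqrt T\rceil$ occurrences of each pattern, if available. Let $\bar S_n$ be the difference of their mean responses, and put $\tau_T=2\sqrt{\log T/J}$. Retain the values $z\in[0,\bar\lambda]$ satisfying

$$m_gz^n/2-\tau_T\le\bar S_n\le3M_gz^n/2+\tau_T$$

for every available $n$. The bound (7) shows that this interval is honest.

Take $n=\lfloor c\log T\rfloor$ with $c$ small. Both patterns have weight at least $T^{-1/4}$, so both are available with probability tending to one. Also $\lambda^n\ge T^{-1/8}\gg\tau_T$. Every retained $z$ then has $C^{-1}\le(z/\lambda)^n\le C$, which gives $|z-\lambda|=O(1/\log T)$.

**(b).** Take $\pi$ to be the point mass on the greedy pair of length $n$. By (6) and $P(w)\ge e^{-C_1n}$, the overlap cost is at most $C_1$. Apply Lemma 1.

**(c).** Suppose $1=\sum_{k=1}^{m-1}a_k\lambda^k$, with binary digits and $a_1=1$. Padding with zeros gives an admissible pair satisfying $u(\lambda)=u'(\lambda)$. Append a common suffix drawn proportionally to $P$. Both marginals are at most $CP$, so the overlap cost is zero, and Lemma 1 applies.

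These parameters are algebraic. They are dense because each greedy polynomial in (6) has derivative at most $-1$ on the positive axis, and hence has a root within $\lambda^{m-1}$ of the parameter used to construct it. ∎
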